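# Coherence Under Random Edges: Counterexamples and a Sharp Density Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the leading eigenspace of a low-rank graph stays incoherent when the edges of an Erdős–Rényi graph $\mathcal G(n,p)$ are added to it. In their work on private PCA, d'Orsi and Novikov conjectured that it does, for both the adjacency matrix and the normalized adjacency matrix. We show that: i) both conjectures are false, already for a graph of edge density slightly above $1/2$, and ii) below density $1/2$ the adjacency conjecture is true for every rank and without any spectral gap, provided the all-ones vector is counted in the coherence of the input. Without this proviso, the worst-case growth of the coherence below density $1/2$ is a factor $np$, up to logarithms. The positive result follows from a theorem on sparse, inhomogeneous perturbations of arbitrary symmetric matrices, which extends a bound previously known for Gaussian noise.

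## 1 Introduction

Given a symmetric matrix $M\in\mathbb R^{n\times n}$, let $P_r(M)$ be the projector onto $r$ eigenvectors whose eigenvalues are largest in modulus, with ties broken arbitrarily. The *rank-$r$ coherence* of $M$ is
$$\mu_r(M)=\frac nr\max_i P_r(M)_{ii}\in[1,n/r].$$

Coherence governs the sample complexity of matrix completion (Candès & Recht, 2009) and the error of differentially private PCA (Hardt & Roth, 2013; d'Orsi & Novikov, 2025). Since private algorithms perturb their input, one wants to know whether perturbation preserves it. d'Orsi & Novikov proved that adding i.i.d. Gaussian noise to a rank-$r$ matrix $A$ gives coherence $O(\mu_r(A)+\log n/r)$. Their proof uses rotational invariance, and they posed two analogues for graphs.

Let $K$ be a graph whose adjacency matrix $A_K$ has rank $r$, and let $N_K=D^{-1/2}A_KD^{-1/2}$ be its normalized adjacency matrix. Let $\hat K$ be the union of $K$ and $\mathcal G(n,p)$, where $\mathrm{polylog}(n)/n\le p\le1/2$.

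**Conjecture 1.** With high probability, $\mu_r(A_{\hat K})\le O(\mu_r(A_K))+\mathrm{polylog}(n)$.

**Conjecture 2.** With high probability, $\mu_r(N_{\hat K})\le O(\mu_r(N_K))+\mathrm{polylog}(n)$.

Several lines of work come close to these statements. Delocalization is known for $\mathcal G(n,p)$ alone (Erdős et al., 2013; He et al., 2019). Entrywise perturbation bounds (Abbe et al., 2020) allow a planted matrix, but its eigenvalues must stand above the noise. Local laws for deformed or inhomogeneous models assume a deformation of bounded norm, or lower bounds or irreducibility for the variances (He et al., 2018; Ajanki et al., 2017; Dumitriu & Zhu, 2019). In the conjectures, the rank is arbitrary, the eigenvalues of $K$ may lie at any scale, and the noise vanishes on the edges of $K$.

Also related is the analysis of noisy power iteration in Chien et al. (2021). They observe that only the part of a matrix above the noise level has to be incoherent, because the noise randomizes the rest. They also show that the top eigenvector of a sparsely sampled rank-one matrix is incoherent, by writing it as the resolvent of the sampling noise applied to an incoherent vector. Both steps use a polylogarithmic spectral gap. Our proof needs no gap. We use a ridge leverage score rather than a hard split of the spectrum, and we evaluate the resolvent of the perturbed matrix at complex points, where a series expansion need not converge.

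Our contributions are as follows.

**Both conjectures are false.** One connected graph, of rank $\Theta(\log n)$ and coherence $O(1)$, refutes both conjectures for all $p$ from $2\log^{20}n/n$ to $1/2$. Its coherence rises to $\Omega(n/r)$, the largest possible order (Theorem 7).

**A sharp density threshold.** The density of this graph can be taken arbitrarily close to $1/2$. Below $1/2$, Conjecture 1 holds once the all-ones vector is added to the range of $A_K$ (Theorem 6). In particular, it holds as stated for regular graphs. We also determine the cost of omitting that vector (Theorems 6 and 8).

**Gap-free incoherence for general noise.** The Gaussian bound extends, with a larger power of the logarithm, to symmetric noise matrices with independent sparse entries (Theorem 3). The proof also shows that when the variances are at most $1/n$, in any pattern, eigenvectors with eigenvalue beyond $\sqrt2$ are delocalized. The constant $\sqrt2$ is optimal.

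*Table 1: Incoherence guarantees for a planted matrix plus noise.*

| Result | Noise | Planted rank | Gap needed |
|---|---|---|---|
| Erdős et al. (2013) | sparse, equal variances | mean only | no |
| Chien et al. (2021) | sparse sampling | low | yes |
| d'Orsi & Novikov (2025) | i.i.d. Gaussian | any | no |
| **This work** | sparse, unequal variances | any | no |

## 2 Background

### 2.1 Notation

We write $L=\log n$, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. The operator, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order, and $\mathrm{Cat}_k$ is the $k$-th Catalan number.

Throughout, $\epsilon\in(0,1/2]$ is fixed and $n$ is large in terms of $\epsilon$. Constants $C,c>0$ may depend on $\epsilon$. "W.h.p." means with probability $1-n^{-\omega(1)}$.

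Let $Q_r(M)$ be the spectral projector of $M$ onto $(-\infty,\lambda_{n+1-r}]\cup[\lambda_r,\infty)$. Then $P_r(M+tI)\preceq Q_r(M)$ for every real $t$.

### 2.2 Noise, Ridge Leverage

**Assumption 1 (Noise).** $W$ is real symmetric, and its entries on and above the diagonal are independent and centered. They satisfy $S_{ij}:=\mathbb E W_{ij}^2\le1/n$ and $|W_{ij}|\le L^{-10}$.

We call $\bar s=\frac1n\sum_{i,j}S_{ij}\in[0,1]$ the *mean variance*.

For a symmetric $A$, the largest ridge leverage score (Alaoui & Mahoney, 2015) is
$$\ell(A)=\max_i\big(A^2(I+A^2)^{-1}\big)_{ii}=\max_i\min_u\big(\|u\|^2+\|A(e_i-u)\|^2\big).$$
Directions with eigenvalue below the noise level $1$ are discounted in $\ell(A)$. If $\Pi$ projects onto a space containing the range of $A$, then the choice $u=\Pi e_i$ gives $\ell(A)\le\max_i\Pi_{ii}$. Taking the trace of $A^2(I+A^2)^{-1}$ shows that for every $\gamma\in(0,1]$,
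$$A=A_1+A_2,\qquad\|A_1\|\le\gamma,\qquad\operatorname{rank}A_2\le2n\,\ell(A)/\gamma^2.\tag{1}$$

**Assumption 2 (Random edges).** $\hat K$ is the union of $K$ and $\mathcal G(n,p)$, with $2L^{20}/n\le p\le1/2$.

Under Assumption 2, with $\sigma=\sqrt{np(1-p)}$,
$$A_{\hat K}+pI=(1-p)A_K+pJ+\sigma W.\tag{2}$$
Here $W$ satisfies Assumption 1, with $S_{ij}=1/n$ on the non-edges of $K$ and $S_{ij}=0$ elsewhere.

The *density* of $K$ is $2|E(K)|/n^2$. Let $\Pi^+$ project onto $\operatorname{range}(A_K)+\mathbb R\mathbf 1$, and define the *augmented coherence* $\mu^+(K)=\frac nr\max_i\Pi^+_{ii}$. It is at least $\mu_r(A_K)$. Equality holds when $\mathbf 1\in\operatorname{range}(A_K)$, for example when $K$ is regular.

### 2.3 Probabilistic Tools

The next two lemmas are standard, and we prove them in Appendix A. The first is a version of the large deviation bounds of Erdős et al. (2013).

**Lemma 1.** Let $w\in\mathbb R^n$ have independent centered coordinates of variance at most $1/n$ and modulus at most $L^{-10}$. Fix $x\in\mathbb C^n$ and $B=B^\top\in\mathbb C^{n\times n}$. With probability $1-O(n)e^{-L^3}$,
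$$|x^\top w|\le L^7\Big(\frac{\|x\|}{\sqrt n}+\frac{\|x\|_\infty}{L^{10}}\Big),\qquad|w^\top Bw-\mathbb E\,w^\top Bw|\le L^7\Big(\frac{\|B\|_F}n+\frac{\|B\|_{\max}}{L^{10}}\Big).$$

**Lemma 2.** Under Assumption 1, for each fixed $k$, w.h.p.:

a) $\|W\|\le2\max_i(\sum_jS_{ij})^{1/2}+o(1)\le3$;

b) $\frac1n\operatorname{tr}W^{2k}\ge\mathrm{Cat}_k\,\bar s^k-o(1)$ and $\frac1n\operatorname{tr}W^{2k+1}=o(1)$.

## 3 Incoherence Guarantee Without a Gap

**Theorem 3 (Incoherence guarantee).** Let $A$ be a deterministic symmetric matrix, let $W$ satisfy Assumption 1, and set $H=A+W$ and $\ell=\ell(A)+L^{14}/n$. Then w.h.p. the following hold.

a) Every unit eigenvector $x$ of $H$ whose eigenvalue satisfies $\lambda^2\ge2+2\epsilon$ has $\|x\|_\infty^2\le C\ell$.

b) If $\bar s\ge1/2+\epsilon$, then $\max_iQ_r(H)_{ii}\le C(\ell+r/n)$ for all $r\in[n]$.

**Remark 1.** If $A$ has rank $r$, part b) gives $\mu_r(A+W)\le C(\mu_r(A)+L^{14}/r)$, whatever the nonzero eigenvalues of $A$ are.

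**Remark 2.** This covers the Laplace mechanism on symmetric matrices at any noise scale. Condition on all noise entries being at most $L^2$ times the scale. This event holds w.h.p., and the entries remain independent, centered and of equal variance.

**Proof sketch.** Remove the noise from row $i$. The vector $e_i$ is then almost a null vector of the remaining matrix (Lemma 4). Restoring the row is a rank-two update, and it shows that the diagonal $g$ of the resolvent approximately solves the Dyson equation $-1/g_i=z+(Sg)_i$.

For the exact solution, Ajanki et al. (2019) show that the matrix $F_{ij}=|g_i|S_{ij}|g_j|$ has norm at most $1$, so the average of $|g_j|$ is at most $2/|z|$. Since $S_{ij}\le1/n$, the quantity $z+(Sg)_i$ then stays away from zero when $|z|>\sqrt2$.

Passing from exact to approximate solutions usually requires a stability theory, and hence irreducibility of $S$. We instead differentiate $\|F\|$ in $\operatorname{Im}z$ and show that it can barely move once it exceeds $1$ (Lemma 5). Finally, if $\bar s>1/2$, the extreme eigenvalues lie beyond $\pm\sqrt2$. The full proof is in Appendix B.

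To state the lemmas, let $W_T$ be $W$ with the rows and columns in $T\subseteq[n]$ set to zero, and let $H_T=A+W_T$. Given $T$, $i$ and $z=E+\mathrm i\eta$, write
$$G=(H_T-z)^{-1},\qquad R=(H_{T\cup\{i\}}-z)^{-1},\qquad H_T=H_{T\cup\{i\}}+e_iw^\top+we_i^\top.$$
Here $w$ is the $i$-th column of $W_T$ with its $i$-th entry halved. It is independent of $H_{T\cup\{i\}}$. Let $k_0=\lceil\log_2n\rceil$ and $E_0=\sqrt{2+2\epsilon}$.

**Lemma 4.** If $\|W\|\le3$, the spectral measure $\nu$ of $H_{T\cup\{i\}}$ at $e_i$ satisfies $\int\min(x^2,1)\,d\nu\le25\ell$.

**Lemma 5.** There is $C_*=C_*(\epsilon)\ge4$ such that w.h.p., for all $|T|\le k_0$, all $i$, all $E\ge E_0$ and all $\eta\in[C_*\ell,1]$,
$$|G_{ii}|\le6/\epsilon,\qquad\operatorname{Im}G_{ii}\le C\big(\operatorname{Im}R_{ii}+\operatorname{Im}w^\top Rw\big).$$

### 3.1 Graphs of Density Below One Half

**Theorem 6 (Guarantee for graphs).** Let $K$ have rank $r\ge1$ and density at most $1/2-\epsilon$. Under Assumption 2, w.h.p.,
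$$\mu_r(A_{\hat K})\le C\Big(\min\big\{\mu^+(K),\ np\cdot\mu_r(A_K)\big\}+\frac{L^{14}}r\Big).$$

*Proof.* In (2) we have $\bar s\ge1/2+\epsilon-1/n$. So Theorem 3b) applies, with $\epsilon/2$ in place of $\epsilon$, to $A=((1-p)A_K+pJ)/\sigma$. Since $P_r(A_{\hat K})\preceq Q_r(A+W)$, it remains to bound $\ell(A)$.

First, $\ell(A)\le\max_i\Pi^+_{ii}=r\mu^+(K)/n$. Second, put $\mu=\mu_r(A_K)$ and $u=P_r(A_K)e_i$. Then $\|u\|^2\le r\mu/n$ and $A_K(e_i-u)=0$, so
$$\|A(e_i-u)\|^2=\frac p{1-p}(1-\mathbf 1^\top u)^2\le2p(1+\sqrt{r\mu})^2\le8pr\mu.$$
Hence $\ell(A)\le(1+8np)r\mu/n$. ∎

**Remark 3.** Randomized response flips each pair with probability $p$. It satisfies (2) with $1-2p$ in place of the coefficient $1-p$, and with $\bar s=1-1/n$. The same proof therefore gives the bound of Theorem 6 for randomized response at every density.

## 4 Counterexamples

The first example refutes both conjectures and shows that the constant $1/2$ in Theorem 6 is optimal.

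**Theorem 7 (Failure above one half).** For all large $n$ there is a connected graph $K$ on $n$ vertices with density at most $1/2+\epsilon$, minimum degree at least $cn$, and rank $r=\Theta(\log n)$, such that:

- $\mu_r(A_K)$, $\mu^+(K)$ and $\mu_r(N_K)$ are at most $C$;
- for every $p$ in Assumption 2, with probability $1-o(1)$, both $\mu_r(A_{\hat K})$ and $\mu_r(N_{\hat K})$ are at least $cn/r$.

In this graph, one vertex receives more than twice as many random edges as any other. Such a vertex carries a localized eigenvector, as Alt et al. (2021) showed for high-degree vertices of critical Erdős–Rényi graphs. We arrange that this vertex has small leverage in $K$. We also give $K$ three nonzero eigenvalues far below the noise, so that the localized eigenvector displaces one of them from the top $r$.

The second example shows that the factor $np$ in Theorem 6 is needed, up to logarithms.

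**Theorem 8 (Cost of the all-ones vector).** There is a sequence $p_1,p_2,\dots\to0$ in $(0,1/2]$, with bounded ratios $p_j/p_{j+1}$, that has the following property. For large $n$ and each $p=p_j\ge2L^{20}/n$, there is a graph $K$ of density at most $1/4$ and rank $r=O(\log(1/p))$ such that $\mu_r(A_K)\le2$ and, w.h.p., $\mu_r(A_{\hat K})\ge c\,np/r^4$.

**Remark 4.** Taking $p=p_1$ refutes Conjecture 1 at constant rank, with the coherence rising from at most $2$ to $\Omega(n)$.

Both theorems are proved in Appendix C.

## 5 Conclusion

Random edges can destroy incoherence in two ways. Their variance can concentrate on one vertex, which requires density at least $1/2$. Their mean can also cancel a direction of the input. Once both effects are excluded, the adjacency matrix keeps its coherence at every rank and without a gap.

We have not treated density $1/2\pm o(1)$ or optimized the logarithms, and for the normalized matrix we prove only the negative answer. The conjectures were motivated by private Max-Cut, for which Eliáš et al. (2026) have since given guarantees that do not use coherence.

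## A Proofs from Section 2

### A.1 Proof of Lemma 1

It suffices to treat real $x$ and $B$, with $O(L^6)$ in place of $L^7$. By Freedman's inequality, a martingale with increments at most $\beta$ and predictable variance at most $\varsigma^2$ has modulus at most $L^3(\varsigma+\beta)$, except with probability $2e^{-L^3}$.

This gives the linear bound with the factor $L^3$. It also bounds the diagonal part $\sum_jB_{jj}(w_j^2-\mathbb Ew_j^2)$, for which $\varsigma,\beta\le L^{-10}\|B\|_{\max}$.

The off-diagonal part is $2\sum_jw_jy_j$, where $y_j=\sum_{k<j}B_{jk}w_k$. By the linear bound, except with probability $2ne^{-L^3}$, every $j$ satisfies
$$|y_j|\le\bar y_j:=L^3\big(\|Be_j\|/\sqrt n+L^{-10}\|B\|_{\max}\big).$$
Now apply Freedman's inequality to $\sum_jw_jy_j1\{|y_j|\le\bar y_j\}$, with
$$\varsigma=\|\bar y\|/\sqrt n\le L^3\big(\|B\|_F/n+L^{-10}\|B\|_{\max}\big),\qquad\beta=2L^{-7}\|B\|_{\max}.\qquad∎$$

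### A.2 Proof of Lemma 2

Part a) follows from this bound of Latała et al. (2018, Section 4). Suppose a symmetric matrix $W$ has independent centered entries bounded by $\beta$, and row variance sums at most $\varsigma^2$. Then for $\gamma\in(0,1]$,
$$\Pr[\|W\|\ge2(1+\gamma)\varsigma+t]\le n\exp\big(-t^2/(C_\gamma\beta^2)\big).$$

For b), expand $\frac1n\mathbb E\operatorname{tr}W^m$ over closed walks. Only walks that use every edge at least twice contribute. A shape with $v$ vertices and $e$ distinct edges contributes at most $n^{v-1-e}L^{-10(m-2e)}$ in modulus. This is $o(1)$ unless the shape is a tree with every edge used exactly twice.

There are no such shapes for odd $m$, and there are $\mathrm{Cat}_k$ of them for $m=2k$. Each contributes, up to $O(1/n)$, the homomorphism density of its tree in the weighted graph $nS$. Sidorenko's inequality for trees (Sidorenko, 1993) says that this density is at least the $k$-th power of the average entry of $nS$, which is $\bar s^k$.

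For concentration, let $f$ equal $x^m$ on $[-3,3]$ and extend it continuously by constants. Since $\|W\|\le n$ always and $\|W\|\le3$ w.h.p., we may replace $x^m$ by $f$. Resampling $(W_{ij})_{j\le i}$ is a change of rank at most two, so by interlacing it moves $\operatorname{tr}f(W)$ by $O_m(1)$. McDiarmid's inequality completes the proof. ∎

## B Proofs from Section 3

Put $\Gamma=6/\epsilon$ and $\eta_*=C_*\ell$. We may assume $\eta_*\le1$, since otherwise Lemma 5 is vacuous and Theorem 3 is trivial.

For the resolvent $G$ of a real symmetric matrix and a real vector $x$,
$$\eta\|Gx\|^2=\operatorname{Im}x^\top Gx,\qquad|\partial_\eta G_{jl}|\le\sqrt{\operatorname{Im}G_{jj}\operatorname{Im}G_{ll}}\,/\eta.\tag{3}$$
If two symmetric matrices differ by a matrix of rank $\rho$, the difference of their resolvents has rank at most $\rho$ and norm at most $2/\eta$. Hence
$$\sum_j|G_{jj}-G'_{jj}|\le2\rho/\eta.\tag{4}$$

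### B.1 Proof of Lemma 4

Write $H'=H_{T\cup\{i\}}$, and choose $u$ with $\|u\|,\|A(e_i-u)\|\le\sqrt\ell$. Since $W_{T\cup\{i\}}e_i=0$, we have $\|H'(e_i-u)\|\le4\sqrt\ell$. With $\chi(x)=\min(|x|,1)$,
$$\|\chi(H')e_i\|\le\|u\|+\|H'(e_i-u)\|\le5\sqrt\ell.\qquad∎$$

### B.2 Proof of Lemma 5

In this proof, constants do not depend on $C_*$.

**The good event.** We work on the event that $\|W\|\le3$ and that the bounds of Lemma 1, with $1/n$ added to their right sides, hold for $x=Re_i$ and $B=R$. We require this for all $|T|\le2k_0$, all $i$, and all $z$ with $\eta\in[1/n,1]$.

This event holds w.h.p. For a fixed $(T,i,z)$, apply Lemma 1 conditionally on $H_{T\cup\{i\}}$. There are $e^{O(L^2)}$ pairs $(T,i)$. Both sides of each bound are $n^{O(1)}$-Lipschitz in $z$, so a net of size $n^{O(1)}$ handles all $z$ within $2n^2$ of the spectrum of $A$. For the other $z$ we have $\|R\|\le n^{-2}$, and the bounds are trivial.

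**Induction on the scale.** As in Bauerschmidt et al. (2017), we halve $\eta$ repeatedly. Let $\eta_k=\max(2^{-k},\eta_*)$. We prove for $k=0,\dots,k_0$ that
$$|G_{ii}|\le\Gamma\quad\text{for all }i,\quad|T|\le2k_0-k,\quad E\ge E_0,\quad\eta\in[\eta_k,1].$$
This is trivial for $k=0$. Assume it for $k$, and fix $E\ge E_0$ and $|T|\le2k_0-k-1$. Below, $\eta$ ranges over $[\eta_{k+1},1]$, $g_j=G_{jj}$, and $S$ denotes the variance matrix of $W_T$.

By (3), $\eta|G_{jj}|$ is nondecreasing in $\eta$, and the same holds for $R$. So the diagonal entries of $G$ and $R$ have modulus at most $2\Gamma$. Using (3) again and integrating down from $\eta=1$, we get
$$\|Re_j\|^2\le2\Gamma/\eta,\qquad\|R\|_{\max}\le1+2\Gamma L.\tag{5}$$

**The rank-two update.** Set
$$a=R_{ii},\qquad b=e_i^\top Rw,\qquad q=w^\top Rw,\qquad\Delta=(1+b)^2-aq.$$
We have $(H_T-z)Re_i=(1+b)e_i+aw$ and $(H_T-z)Rw=qe_i+(1+b)w$. Therefore
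$$\Delta\,Ge_i=(1+b)Re_i-aRw,\qquad\Delta\,g_i=a.\tag{6}$$

Let $\delta=\delta(\eta)=\sqrt{\ell/\eta}+L^{-2}$. We claim that
$$a=-1/z+O(\delta),\qquad b=O(\delta),\qquad q=(Sg)_i+O(\delta).\tag{7}$$

For the first estimate, $|(x-z)^{-1}+z^{-1}|$ is at most $2|x|$ on $[-1,1]$ and at most $2/\eta$ elsewhere. Lemma 4 then gives $|a+1/z|\le10\sqrt\ell+50\ell/\eta$.

For the other two, combine the good event with (5) and $L^{14}/n\le\ell$. This gives $b=O(\delta)$ and $q=\sum_j\mathbb E[w_j^2]R_{jj}+O(\delta)$. We have $\mathbb Ew_j^2=S_{ij}$ for $j\ne i$, and the term $j=i$ is $O(1/n)$. By (4), replacing $R_{jj}$ with $g_j$ costs at most $4/(n\eta)$. This proves (7), and hence
$$\Delta=1+(Sg)_i/z+O(\delta).\tag{8}$$

**Claim 9.** If $C_*$ is large enough, then $\frac1n\sum_j|g_j|\le(1-\epsilon/3)|z|$.

*Proof.* Suppose first that $E\ge5$, and use (1) with $\gamma=1$. The resolvent of $W_T+A_1$ has norm at most $1$. By (4), the average is at most $1+4\ell/\eta\le2$, which suffices.

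Now let $E<5$. By (6), (7) and (8),
$$\xi_i:=1+g_i\big(z+(Sg)_i\big)=O(\delta)\quad\text{for all }i.\tag{9}$$
Define $F_{ij}=|g_i|S_{ij}|g_j|$ and $v_i=\operatorname{Im}g_i/|g_i|>0$. Take imaginary parts in $z+(Sg)_i=(\xi_i-1)/g_i$ and multiply by $|g_i|$. This gives
$$(Fv)_i\le v_i+C\delta.\tag{10}$$

Let $\Lambda=\Lambda(\eta)$ be the largest eigenvalue of $F$, with a nonnegative unit eigenvector $f$. We have $\Lambda(1)\le1$, and $\Lambda\le4\Gamma^2$ throughout. Suppose $\Lambda>1$. Then
$$f_i\le(Ff)_i\le4\Gamma^2\|f\|_1/n\le4\Gamma^2/\sqrt n.$$
Pairing (10) with $f$ gives $(\Lambda-1)\langle f,v\rangle\le C\delta\sqrt n$. Together, these imply
$$(\Lambda-1)\sum_if_i^2v_i\le C\delta.$$

The function $\Lambda$ is Lipschitz in $\eta$. Wherever it is differentiable,
$$\Lambda'=f^\top F'f=2\Lambda\sum_if_i^2\,\partial_\eta\log|g_i|.$$
By (3), $|\partial_\eta\log|g_i||\le v_i/\eta$. It follows that $|\partial_\eta(\Lambda-1)_+^2|\le C\delta(\eta)/\eta$ almost everywhere. Integrating down from $\eta=1$,
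$$(\Lambda-1)_+^2\le C\int_{\eta_*}^1\frac{\delta(t)}t\,dt\le C\big(C_*^{-1/2}+L^{-1}\big).$$

Finally, (9) gives $|z||g_i|\le1+(F\mathbf 1)_i+C\delta$. Averaging over $i$, for large $C_*$ and $n$,
$$\frac{|z|}n\sum_i|g_i|\le1+\Lambda+C\delta\le2+\epsilon.$$
Since $|z|^2\ge2+2\epsilon$ and $(2+\epsilon)/(2+2\epsilon)\le1-\epsilon/3$, the claim follows. ∎

**Closing the induction.** Since $S_{ij}\le1/n$, Claim 9 gives $|(Sg)_i/z|\le1-\epsilon/3$. Increasing $C_*$ if necessary, (7) and (8) give $|\Delta|\ge\epsilon/6$ and $|a|,|b|\le1$. By (6), $|g_i|\le\Gamma$, which completes the inductive step.

Identity (6) also gives $\|Ge_i\|\le\Gamma(2\|Re_i\|+\|Rw\|)$. By (3),
$$\operatorname{Im}G_{ii}\le8\Gamma^2(\operatorname{Im}a+\operatorname{Im}q).$$
The last step of the induction covers all $|T|\le k_0$ and all $\eta\in[\eta_*,1]$. ∎

### B.3 Proof of Theorem 3

The hypotheses are invariant under $(A,W)\mapsto(-A,-W)$, so it suffices to treat the upper end of the spectrum.

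For a), if $Hx=\lambda x$ with $\lambda\ge E_0$, then Lemma 5 with $T=\emptyset$ gives
$$x_i^2\le\eta_*\operatorname{Im}G_{ii}(\lambda+\mathrm i\eta_*)\le\Gamma\eta_*.$$

For b), write $\zeta=\ell+r/n$. We may assume that $\zeta$ is below any fixed positive constant, since $Q_r(H)_{ii}\le1$.

**Step 1: $\lambda_r(H)\ge E_0$.** Let $E_1=\sqrt{2+3\epsilon}$. Since $E_1^2<4(1/2+\epsilon)$, we can fix $k$ with $\mathrm{Cat}_k(1/2+\epsilon)^k\ge4E_1^{2k}$. Let $f(x)=x^{2k}(x+E_1)$. Lemma 2 gives $\frac1n\operatorname{tr}f(W)\ge3E_1^{2k+1}$.

On the other hand, $f\le2E_1^{2k+1}$ on $(-\infty,E_1]$, and $f$ is bounded on $[-3,3]$. So $W$ has at least $cn$ eigenvalues above $E_1$. Apply (1) with $\gamma=E_1-E_0$, together with Weyl's inequalities. Then $H$ has at least $cn-Cn\ell\ge r$ eigenvalues above $E_0$.

**Step 2: a smoothed projector.** Put $\tau=\min(\lambda_r(H),4)\in[E_0,4]$, $z_0=\tau+\mathrm i\eta_*$, and
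$$\phi(x)=\int_\tau^\infty\frac{\eta_*\,dE}{(x-E)^2+\eta_*^2}.$$
This function is increasing, takes values in $[0,\pi]$, and is at least $\pi/2$ on $[\tau,\infty)$. It therefore suffices to prove $\phi(H)_{ii}\le C\zeta$.

We first bound the trace. Define
$$\psi(x)=\operatorname{Im}\frac1{x-z_0}-\operatorname{Re}\frac1{x-z_0}=\frac{\eta_*+\tau-x}{|x-z_0|^2}.$$
For $x\le\tau$ we have $\phi(x)=\arcsin(\eta_*/|x-z_0|)$ and $\psi(x)\ge1/|x-z_0|$. For every $x$ we have $\psi(x)\ge-1/\eta_*$. Thus
$$\phi(x)\le\tfrac\pi2\eta_*\psi(x)+2\pi\,1\{x>\tau\}.$$

Lemma 5 gives $\frac1n\operatorname{tr}\psi(H)\le2\Gamma$. By (1) with $\gamma=1$, at most $r+2n\ell$ eigenvalues of $H$ exceed $\tau$. Hence $\frac1n\operatorname{tr}\phi(H)\le C\zeta$. Since $H-H_T$ has rank at most $2|T|$, interlacing gives
$$\tfrac1n\operatorname{tr}\phi(H_T)\le C\zeta\quad\text{for all }|T|\le k_0.\tag{11}$$

**Step 3: from the trace to the diagonal.** Let $M_s=\max_{|T|\le s}\max_i\phi(H_T)_{ii}$. Fix $|T|\le s<k_0$ and $i$, and put $B=\phi(H_{T\cup\{i\}})$. Integrating Lemma 5 over $E\ge\tau$ at $\eta=\eta_*$ gives
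$$\phi(H_T)_{ii}\le C(B_{ii}+w^\top Bw).$$
By Lemma 4, $B_{ii}\le25\pi\ell+\phi(1)\le25\pi\ell+3\eta_*$.

To bound $w^\top Bw$, apply Lemma 1 on a deterministic net of values of $\tau\in[E_0,4]$, as in B.2. W.h.p. its bound holds, up to an additive $1/n$, for all $(T,i,\tau)$, and in particular for our random $\tau$. Since $0\preceq B\preceq\pi I$, we have $\|B\|_F^2\le\pi\operatorname{tr}B$ and $\|B\|_{\max}\le M_{s+1}$. With (11),
$$w^\top Bw\le\frac{\operatorname{tr}B}n+\Big(\pi\,\frac{L^{14}}n\cdot\frac{\operatorname{tr}B}n\Big)^{1/2}+\frac{M_{s+1}}{L^3}+\frac1n\le C\zeta+\frac{M_{s+1}}{L^3}.$$
Thus $M_s\le C\zeta+M_{s+1}/2$. Since $M_{k_0}\le\pi$, we conclude that $M_0\le2C\zeta+\pi/n$. None of the events used depends on $r$. ∎

## C Proofs from Section 4

A *blow-up* of a graph replaces each vertex by an independent set, called a class, and each edge by a complete bipartite graph.

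### C.1 An Ill-Conditioned Graph

Zero-one matrices can be exponentially ill-conditioned (Graham & Sloane, 1984). We use the following instance. Let $Y$ be the $t\times t$ shift, $(Yx)_j=x_{j+1}$, and let $Z=I+Y+Y^3$. Let $X_t$ be the bipartite graph on $2t$ vertices with biadjacency matrix $Z$. Its degrees are at most $3$.

The polynomial $1+x+x^3$ has one real root $\omega\in(-0.7,0)$. Its other two roots have modulus $|\omega|^{-1/2}>1$.

**Claim 10.** $A_{X_t}$ is nonsingular and has an eigenvalue of modulus at most $4(0.7)^{t-3}$. The vector $y=A_{X_t}^{-1}\mathbf 1$ satisfies $\|y\|=O(|\omega|^{-t})$ and $\mathbf 1^\top y=\alpha\omega^{-t}+O(t)$, for a constant $\alpha\ne0$.

*Proof.* We have $\det Z=1$. The vector $Z(1,\omega,\dots,\omega^{t-1})^\top$ vanishes except in its last three coordinates, each of modulus at most $2|\omega|^{t-3}$. This bounds the smallest singular value.

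Each half of $y$ lists the first $t$ Taylor coefficients of $1/((1-x)(1+x+x^3))$. By partial fractions, the $k$-th coefficient is $\alpha'\omega^{-k}+O(1)$ with $\alpha'\ne0$. Summing gives both estimates. ∎

### C.2 Proof of Theorem 7

**Parameters.** Fix a multiple $h$ of $6$ with $1/h\le\epsilon/2$, and let $s=1/2-1/h\ge1/3$. At $\lambda=2\sqrt s$, the series $\sum_k\mathrm{Cat}_ks^k\lambda^{-2k-1}$ equals $1/\sqrt s$. This exceeds $2\sqrt s$ because $s<1/2$. So we can fix $\lambda_*>2\sqrt s$ and $k_1$ such that
$$\sum_{k<k_1}\mathrm{Cat}_k\,s^k\lambda_*^{-2k-1}>\lambda_*.\tag{12}$$
Let $\gamma>0$ be a constant that is small in terms of these choices. Constants in $O(\gamma)$ do not depend on $\gamma$. Put $t=\lceil3L\rceil+7$ and $m=\lfloor\gamma n/(8t)\rfloor$.

**The graph.** It has the following parts and no other edges.

- The *gadget* consists of four disjoint copies of the blow-up of $X_t$ with classes of size $m$. Every gadget vertex is also adjacent to every vertex outside the gadget.
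- The *body* is a blow-up of an $(h/2+1)$-regular graph on $h$ vertices. It has $n-8tm-4m-1$ vertices, and its class sizes differ by at most one. Its classes are divided into three groups of $h/3$.
- There are four classes $C_1,\dots,C_4$ of size $m$. For $j\le3$, $C_j$ is joined to the body minus its $j$-th group. The class $C_4$ is joined to the whole body.
- One vertex $o$ is adjacent only to the gadget.

Every vertex other than $o$ has at most $(s+o(1))n$ non-neighbors. Every body vertex has at least $(s-\gamma)n$. The degree of $o$ is $(\gamma-o(1))n$. So the graph is connected, its minimum degree is $\Omega(n)$, and its density is $1-s+O(\gamma)\le1/2+\epsilon$.

**Rank and coherence of $K$.** Take an eigenvector of $X_t$ with eigenvalue $\theta$. Place multiples of it on the four copies, with coefficients summing to zero. The result is an eigenvector of $A_K$ with eigenvalue $m\theta$. Hence $6t\le r\le8t+h+5$. By Claim 10 and the choice of $t$, $A_K$ has three nonzero eigenvalues of modulus at most $m/n\le1$.

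Every $x\in\operatorname{range}(A_K)+\mathbb R\mathbf 1$ is constant on classes and satisfies
$$x_o=x_{C_1}+x_{C_2}+x_{C_3}-2x_{C_4},$$
as one checks on $\mathbf 1$ and on each column of $A_K$. By Cauchy–Schwarz, $\Pi^+_{ii}\le7/m$ for all $i$. So $\mu_r(A_K)\le\mu^+(K)\le C$.

The range of $N_K$ is $D^{-1/2}\operatorname{range}(A_K)$, and all degrees are within a constant factor of each other. So $\mu_r(N_K)\le C$ as well.

**A common form for the two perturbed matrices.** All statements below hold with probability $1-o(1)$.

For the adjacency matrix, set $\Theta=\bar\Theta=I$. For the normalized matrix, let $\hat D$ be the degree matrix of $\hat K$, put $d=(1-(1-p)s)n$, and set
$$\Theta=\sqrt d\,\hat D^{-1/2},\qquad\bar\Theta=\sqrt d\,(\mathbb E\hat D)^{-1/2}.$$
In both cases $\bar\Theta$ and $\bar\Theta^{-1}$ are bounded, and $\|\Theta-\bar\Theta\|=o(1)$ by Hoeffding's inequality. Moreover $\bar\Theta_{oo}\ge1$, $\bar\Theta_{jj}\le1+o(1)$ for $j\ne o$, and $\bar\Theta_{jj}\ge1-O(\gamma)$ on the body. It suffices to prove $P_r(M)_{oo}\ge c$ for $M=\Theta A_{\hat K}\Theta/\sigma$.

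Let $A'$ be $A_K$ with the three small eigenvalues set to zero, and let $B=((1-p)A'+pJ)/\sigma$. Then $\operatorname{rank}B\le r-2$ and $B(I-\Pi^+)=0$. Write
$$V=\bar\Theta W\bar\Theta=V_0+e_ov^\top+ve_o^\top,$$
where $v=Ve_o$, so that $v_o=0$, $V_0e_o=0$, and $v$ is independent of $V_0$. By (2),
$$\|M-\Theta B\Theta-V\|=o(1).\tag{13}$$

The row variance sums of $V_0$ are at most $s+o(1)$, and their average is at least $s-O(\gamma)$. Lemmas 1 and 2 apply to $v$ and $V_0$ after rescaling by a constant. So $\|V_0\|\le2\sqrt s+o(1)$. Since $\Theta B\Theta+V-V_0$ has rank at most $r$,
$$\sigma_{r+1}(M)\le2\sqrt s+o(1).\tag{14}$$

**A localized approximate eigenvector.** For $\lambda\ge\lambda_*$, let
$$R_\lambda=(\lambda-V_0)^{-1},\qquad\Psi(\lambda)=\sum_j\mathbb E[v_j^2]\,(R_\lambda)_{jj}.$$
The matrix $R_\lambda$ is positive definite, and its norm is bounded independently of $\gamma$.

For $x<\lambda_*$ we have $(\lambda_*-x)^{-1}\ge\sum_{k<2k_1}x^k\lambda_*^{-k-1}$. By Lemma 2b), $\frac1n\operatorname{tr}R_{\lambda_*}$ is therefore at least the left side of (12) minus $O(\gamma)$. The body has $(1-O(\gamma))n$ vertices, and on it $\mathbb Ev_j^2\ge(1-O(\gamma))/n$. So $\Psi(\lambda_*)>\lambda_*$ for small $\gamma$.

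Since $\Psi$ is continuous, decreasing and bounded, there is a bounded $\lambda>\lambda_*$ with $\Psi(\lambda)=\lambda$. This $\lambda$ depends only on $V_0$.

Let $x=e_o+R_\lambda v$. Then $x_o=1$ and $\|x\|\le C$. By Lemma 1, conditionally on $V_0$,
$$\|(V-\lambda)x\|=|v^\top R_\lambda v-\Psi(\lambda)|=o(1).$$
Also $\|\Pi^+\bar\Theta x\|=o(1)$, because $\Pi^+_{oo}\le7/m$ and $\mathbb E_v\|\Pi^+\bar\Theta R_\lambda v\|^2\le C(r+1)/n$.

Set $x'=\Theta^{-1}(I-\Pi^+)\bar\Theta x$. Then $\|x'-x\|=o(1)$ and $B\Theta x'=0$. So (13) gives $\|(M-\lambda)x'\|=o(1)$. By (14) and $\lambda>\lambda_*>2\sqrt s$, we get $\|(I-P_r(M))x'\|=o(1)$. Therefore
$$\|P_r(M)e_o\|\,\|x'\|\ge e_o^\top P_r(M)x'=1-o(1),$$
and $P_r(M)_{oo}\ge c$. ∎

**Remark 5.** In the adjacency case $V=W$, and $W$ has at most one eigenvalue above $\|V_0\|$. The proof then shows that the top eigenvector of $W$ has an entry of constant size, and that its eigenvalue exceeds $2\sqrt s$. Letting $s\to1/2$ shows that the threshold $\sqrt2$ in Theorem 3a) is optimal.

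### C.3 Proof of Theorem 8

**The graph.** Take $y$ from Claim 10. Since $\omega<0$, for all large $t$ of one parity we have $-\mathbf 1^\top y=\Theta(|\omega|^{-t})$ and $|\mathbf 1^\top y|\ge c\|y\|$. For these $t$, put
$$p=\frac1{1-\mathbf 1^\top y}=\Theta(|\omega|^t).$$
These values form the sequence $(p_j)$. The choice of $p$ makes
$$\big((1-p)A_{X_t}+pJ\big)y=0.\tag{15}$$

Let $r=2t$. Let $K$ be the blow-up of $X_t$ with classes of equal size $m$, together with $m_0$ isolated vertices. For a large constant $C_1$, choose $m_0\in[C_1r^2/p,\ C_1r^2/p+r]$ so that $n=rm+m_0$. Then $m_0\le n/2$. The rank of $K$ is $r$, its density is at most $3/r\le1/4$, and $\mu_r(A_K)=n/(rm)\le2$.

**The mean matrix.** Let $B=(1-p)A_K+pJ$. By (2) and Lemma 2, w.h.p. $\nu:=\|A_{\hat K}-B\|\le4\sqrt{np}$.

Let $v$ be the unit vector that is proportional to $y$ on the classes and zero elsewhere. Let $x$ be the normalized indicator of the isolated vertices. By (15),
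$$Bv=\pm\beta x,\qquad\beta=p\sqrt{m_0}\,|\mathbf 1^\top v|\ge cp\sqrt{m_0n/r}.$$
For large $C_1$, this gives $\beta\ge4\sqrt r\,\nu$.

Again by (15), the block of $B$ on the non-isolated vertices has rank at most $r-1$. The remaining entries of $B$ have Frobenius norm at most $2p\sqrt{m_0n}$. Thus
$$\varsigma:=\sigma_r(A_{\hat K})\le\nu+2p\sqrt{m_0n}\le C\sqrt r\,\beta.$$

**The leading eigenspace.** Let $P=P_r(A_{\hat K})$. Let $\Pi$ project onto the span of $x$ and the $r$ class indicators, which contains $v$ and the range of $B$.

If $u$ is a unit eigenvector of $A_{\hat K}$ with eigenvalue $\lambda$, then $\lambda(I-\Pi)u=(I-\Pi)(A_{\hat K}-B)u$. Summing over the $r$ leading eigenvectors gives $\varsigma\|(I-\Pi)P\|_F\le\sqrt r\,\nu$. Since $v$ and $x$ are orthonormal,
$$\|(I-P)v\|^2+1-\|Px\|^2\le\operatorname{tr}\big(\Pi(I-P)\big)=1+\|(I-\Pi)P\|_F^2.$$
Hence $\varsigma\|(I-P)v\|\le\varsigma\|Px\|+\sqrt r\,\nu$. As $P$ commutes with $A_{\hat K}$,
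$$\beta(1-\|Px\|)\le\|(I-P)Bv\|\le\varsigma\|(I-P)v\|+\nu\le\varsigma\|Px\|+\beta/2.$$
It follows that $\|Px\|\ge c/\sqrt r$.

The sum of $P_{ii}$ over the isolated vertices is at least $x^\top Px\ge c/r$. So one of them has $P_{ii}\ge c/(rm_0)\ge cp/r^3$, which gives $\mu_r(A_{\hat K})\ge c\,np/r^4$. ∎
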